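# Sharp limits of projection-based filtering via killed diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen, Kallsen, Strauch and Trottner approximate the metric projection of an observation $y\in\mathbb R^d$ onto a polar data support $\mathscr M$ by running a time-reversed killed Brownian motion from $y$. We determine how far their concentration bound can be improved when $\mathscr M$ is compact, the drift is exact, and the guarantee must hold uniformly as $y$ approaches $\mathscr M$. Let $Q$ be the distance from $y$ to the output, divided by the distance from $y$ to $\mathscr M$. For every data distribution of Hausdorff dimension $s$, the worst-case mean of $1-Q^{-2}$ is at least $s/(d-2)$. Positive continuous densities on closed $C^1$ manifolds attain this value, and no distribution of non-integer dimension does. Some distribution with support $\mathscr M$ keeps $Q$ bounded in probability if and only if the Assouad dimension of $\mathscr M$ is below $d-2$. Unless $\mathscr M$ is a point, the difference is then the optimal tail exponent. Finally, over Lipschitz graphs with fixed dimension $s$ and fixed Lipschitz constant, the minimax value is $(2+o(1))\,s\log d/d$ as $d\to\infty$. No radially decreasing noise law improves on this.

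## 1 Introduction

A natural way to denoise an observation $y\in\mathbb R^d$ is to project it onto the support $\mathscr M$ of the law $\alpha$ of the clean data. In [3], this projection is approximated by a score-based diffusion. Brownian motion is started from $\alpha$ and killed at an exponential time. Its time reversal $(Y_t)$ is then run from $y$ until the first hitting time $\zeta$ of $\mathscr M$. The main result [3, Theorem 3.1] states that, for polar $\mathscr M$,
$$
\alpha(B(y,r))>\varepsilon\quad\Longrightarrow\quad \mathbb P_y\bigl(|Y_\zeta-y|>(1+\delta)r\bigr)\le \varepsilon^{-1}(1+\delta)^{2-d}.\tag{1.1}
$$

To compare $Y_\zeta$ with the projection, one takes $r$ close to $\rho(y):=\operatorname{dist}(y,\mathscr M)$. If $\alpha$ has no atoms, then $\varepsilon$ tends to zero as $y$ approaches $\mathscr M$, and (1.1) becomes void. We ask which guarantees for the approximation ratio
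$$
Q:=|Y_\zeta-y|/\rho(y)\ \ge 1
$$
can hold uniformly in $y$. The question remains meaningful if $\alpha$ may be chosen freely, as in the proposal of [3, Section 3.1] to compute projections onto a given polar set. We measure the performance by the loss
$$
\Lambda(\alpha):=\limsup_{\rho(y)\downarrow0}\ \mathbb E_y\bigl(1-Q^{-2}\bigr)\in[0,1].\tag{1.2}
$$

**Remark 1.1.** If $\mathscr M$ is flat, Pythagoras' theorem shows that $1-Q^{-2}$ is the squared distance from the output to the projection, divided by $|Y_\zeta-y|^2$. In general, $Q\approx1+\delta$ corresponds to a loss of about $2\delta$. The value $\Lambda(\alpha)=1$ means that $Q\to\infty$ in probability along some sequence of observations. No lower bound can hold at every single $y$, because $\mathscr M$ may lie on a sphere around $y$.

**Contribution of this paper.** We work under the polarity hypothesis of [3], together with compactness.

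**Assumption 1.2.** We have $d\ge3$, and $\mathscr M=\operatorname{supp}\alpha$ is compact and polar for Brownian motion in $\mathbb R^d$.

On a smooth $s$-dimensional manifold, the output fluctuates in $s$ tangential directions, and the loss can be computed. A general measure has no tangent spaces, and one might hope that a suitable fractal or highly non-uniform prior does better. Our main result, Theorem 3.1, excludes this.

**Theorem.** *If $\alpha$ has Hausdorff dimension $s$, then*
$$
\Lambda(\alpha)\ \ge\ \frac{s}{d-2}.
$$
*Equality holds for positive continuous densities on compact $C^1$ manifolds without boundary. It never holds if $s$ is not an integer.*

Thus a uniform guarantee $Q\le1+\delta$ with vanishing failure probability requires $1+\delta\ge(1-\frac{s}{d-2})^{-1/2}$. If $\mathscr M$ lies in a hyperplane, as it does for mean-centred images, more is true. For $\delta$ below $s/(2(d-2))$ by a fixed factor, there are observations whose success probability is exponentially small in $s$ (Corollary 3.3).

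Two further results show how much worse than flat a support can be.

- **Polarity does not suffice for any uniform guarantee.** A prior with $\Lambda(\alpha)<1$ exists exactly when the Assouad dimension satisfies $\dim_A\mathscr M<d-2$. If $\mathscr M$ is not a point, the best uniform counterpart of the exponent $d-2$ in (1.1) is then $d-2-\dim_A\mathscr M$ (Theorem 3.5). In particular, every prior fails on certain countable sets and on certain curves of finite length.
- **Lipschitz graphs cost a logarithm.** For fixed dimension $s$ and fixed Lipschitz constant, the critical value of $\delta$ is $(1+o(1))\,s\log d/d$ in the worst case. The Laplace noise of [3] attains this value, and no choice of prior and radially decreasing noise density beats it (Theorem 3.7).

All results concern the exact posterior, not an estimated drift. They do not conflict with (1.1), whose constant depends on $y$.

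**Related work.** The sampler is constructed in [3, 4], and we are not aware of earlier lower bounds for it. For Gaussian noise, denoisers have been shown to approximate projections for manifolds of positive reach [16, 20], and for convex sets and unions of subspaces [12]. That isotropic noise puts a fraction $s/d$ of its energy into the tangent space of a smooth manifold is well known, see for instance [2]. Denoisers without a time input are analysed in [9] under a covering number assumption. These works give sufficient conditions, whereas Theorem 3.1 is a converse that requires no regularity.

Closest in spirit to its proof are comparisons of estimators across noise levels. Wu and Verdú [18] relate the Bayes risk in Gaussian noise to information dimension. Pathak and Zhivotovskiy [15] and Zadik [19] express Gaussian width through the integrated risk of the projection, which [19] then compares with the Bayes risk. We also compare the projection with a Bayesian quantity across scales, but we use the Newtonian potential and complete a square, as in the classical proof of Hardy's inequality. This produces the exact constant $d-2$ and gives access to the equality case.

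Lemma A.3, which treats that case, is a local relative of a theorem of David, Engelstein and Mayboroda [5, Corollary 3.2]. They show that an Ahlfors regular set is flat if its regularised distance has a gradient of constant length. Our proof uses the classical Riccati argument for isoparametric hypersurfaces.

The Assouad dimension is known to govern Hardy inequalities and the integrability of distance functions [10, 11]. Theorem 3.5 relies on the measures of Vol'berg and Konyagin [17] and on a self-improvement argument of the type found in [1]. The pigeonhole step in Theorem 3.7 resembles packing arguments in differential privacy [8].

**Structure of the paper.** Section 2 recalls the sampler and proves a uniform moment bound. Section 3.1 contains the lower bound for arbitrary priors, Section 3.2 the exact tail exponent, and Section 3.3 the high-dimensional limit for Lipschitz graphs. Three auxiliary lemmas are proved in the appendix.

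## 2 The killed diffusion as an approximate projection

Throughout, $p:=d-2$, balls are closed, and $\omega$ is the surface area of the unit sphere in $\mathbb R^d$. A *prior on* $\mathscr M$ is a probability measure whose support equals $\mathscr M$. Compact polar sets have Hausdorff dimension at most $p$ and are therefore Lebesgue null. Compact sets of finite $p$-dimensional Hausdorff measure are polar. For both facts see [13, Chapter 8] and [14, Chapter 8].

Fix the killing rate $1/\sigma^2$. By [3, Corollaries 2.3 and 2.5], the output of the backward diffusion has the law
$$
\mathbb P_y(Y_\zeta\in dx)=\frac{\varphi(|x-y|)\,\alpha(dx)}{\int\varphi(|x'-y|)\,\alpha(dx')},\qquad \varphi(t)=t^{-p}f(t).\tag{2.1}
$$
Here $f(t)$ is a multiple of $t^{p/2}K_{p/2}(\sqrt2\,t/\sigma)$, where $K_\nu$ is the modified Bessel function of the second kind. This is the posterior law under isotropic Laplace noise. Formula (2.1) is stated in [3] for almost all $y$. Its right-hand side is continuous in $y\notin\mathscr M$, and we use it for all such $y$. After normalisation,
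$$
f\text{ is continuous, positive and non-increasing on }[0,\infty),\qquad f(0)=1.\tag{2.2}
$$
Our theorems use no other property of $f$, so they hold for every $\sigma>0$. In integrals with respect to $\alpha(dx)$, we also write $Q=|x-y|/\rho(y)$.

The Hausdorff dimension of $\alpha$ is
$$
\dim\alpha:=\inf\{\dim_H A: A\text{ Borel},\ \alpha(A)=1\}\le p.
$$
We call $\alpha$ *$(C,s)$-homogeneous* if
$$
\alpha(B(x,R))\le C\,(R/r)^s\,\alpha(B(x,r))\qquad\text{for all }x\in\mathscr M,\ 0<r\le R.\tag{2.3}
$$
The infimum of all $s\ge0$ for which (2.3) holds with some $C$ is denoted by $\dim_A\alpha\in[0,\infty]$. The Assouad dimension $\dim_A\mathscr M$ is the infimum of all $s$ such that, for some $C$ and all $r\le R$, every set $\mathscr M\cap B(x,R)$ can be covered by $C(R/r)^s$ balls of radius $r$. The theorem of Vol'berg and Konyagin [17], see also [7, Chapter 4], states that for compact $\mathscr M\subset\mathbb R^d$,
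$$
\dim_A\mathscr M=\inf\{\dim_A\alpha:\ \alpha\text{ is a prior on }\mathscr M\}.\tag{2.4}
$$

The following variant of (1.1) supplies the upper bounds in Sections 3.2 and 3.3.

**Lemma 2.1 (Uniform moment bound).** *Let $\alpha$ be $(C,s)$-homogeneous and $0<\gamma<p-s$. Then, for all $y\notin\mathscr M$,*
$$
\mathbb E_y\,Q^\gamma\le \mathrm e\,C\,(2p)^s\,\frac{p-\gamma}{p-\gamma-s}.
$$

*Proof.* Write $\rho=\rho(y)$ and $q=p-\gamma$. The function $Q^\gamma$ is increasing in $Q$, and $f(\rho Q)$ is non-increasing. Chebyshev's association inequality for the measure $Q^{-p}\alpha$ therefore gives
$$
\mathbb E_yQ^\gamma\le\frac{\int Q^{-q}\,d\alpha}{\int Q^{-p}\,d\alpha}.
$$
Let $x\in\mathscr M$ be nearest to $y$ and put $m=\alpha(B(x,\rho/p))$. The denominator is at least $(1+1/p)^{-p}m\ge m/\mathrm e$. For $t\ge1$ we have $\alpha(Q\le t)\le\alpha(B(x,2t\rho))\le C(2pt)^sm$. Hence the numerator is
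$$
q\int_1^\infty\alpha(Q\le t)\,t^{-q-1}\,dt\le C(2p)^s\,m\,\frac q{q-s}.\qquad\square
$$

## 3 Limits of the concentration near the projection

### 3.1 A lower bound for every prior

**Theorem 3.1 (No prior beats a flat one).**

1. *Every $\alpha$ satisfies $\Lambda(\alpha)\ge\dim\alpha/(d-2)$.*
2. *For each non-integer $s\in(0,d-2)$ there is $c(s,d)>0$ such that $\dim\alpha=s$ implies $\Lambda(\alpha)\ge s/(d-2)+c(s,d)$.*
3. *Let $\mathscr M$ be a compact $C^1$ submanifold without boundary, of dimension $1\le s\le d-2$. Then every prior on $\mathscr M$, singular or not, satisfies $\Lambda(\alpha)\ge s/(d-2)$. Equality holds if $\alpha$ has a positive continuous density with respect to the volume measure.*

**Remark 3.2.** The proof of part 1 averages over all observations in a shell around a piece of $\mathscr M$. It does not rely on specially placed observations. The constant in part 2 comes from a compactness argument and is not explicit.

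In the form of (1.1), the theorem reads as follows.

**Corollary 3.3 (Limits on the success probability).** *Let $s=\dim\alpha$. All lower limits are taken as $\rho(y)\downarrow0$.*

1. *For $\delta>0$, we have $\liminf\mathbb P_y(Q\le1+\delta)\le(1+\delta)^2(1-s/p)$.*
2. *If $\mathbb P_y(Q>t)\le Kt^{-\gamma}$ for some $K\ge1$, $\gamma>0$, all $t\ge1$ and all $y$ near $\mathscr M$, then $K\ge\exp(\gamma s/(2p)-1)$.*
3. *Suppose that $\mathscr M$ lies in a hyperplane, and let $0<\varepsilon<1$. Then*
$$
\liminf\ \mathbb P_y\Bigl(Q\le1+\frac{(1-\varepsilon)s}{2p}\Bigr)\le2\,\mathrm e^{-\varepsilon^2s/8}.
$$

The proof of Theorem 3.1 rests on two estimates for one integral. Let $F\subset\mathscr M$ be compact with $m:=\alpha(F)>0$, and let $\rho_F$ be the distance to $F$. For $0<r<r_0$, with $r_0$ fixed, set
$$
u(y):=\frac1{p\omega}\int_F|x-y|^{-p}\,\alpha(dx),\qquad D_r:=\{r<\rho_F<r_0\},
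$$
$$
J(r):=\int_{D_r}\frac{u}{\rho_F^2}\,dy,\qquad j:=\limsup_{r\downarrow0}\frac{J(r)}{\log(1/r)}.
$$
We will see that a small loss forces $j$ to be small. The next lemma shows that a large dimension forces it to be large.

**Lemma 3.4 (Energy inequality).** *For each $\kappa>0$ there is $\eta(\kappa)\in[0,\kappa^2]$, depending only on $\kappa$ and $d$ and positive if $\kappa\notin\mathbb N$, with the following property. Suppose that $j<\infty$ and that, for some $C$ and some $0<s<p$,*
$$
\alpha(F\cap B(z,t))\le Ct^s\qquad\text{for all }z\in\mathbb R^d,\ t>0.\tag{3.1}
$$
*Then*
$$
\bigl(\kappa^2-\eta(\kappa)\bigr)\,j\ \ge\ m\,(2\kappa-p+s).
$$

*Proof.* Put $L=\log(r_0/r)$. Terms $O(1)$ are bounded as $r\downarrow0$.

*Step 1:* Apply Lemma A.2 to $\alpha|_F$ and $\psi=\min\{L,\log^+(r_0/\rho_F)\}$. Since $\psi=L$ on $F$, this gives
$$
\int_{D_r}\nabla u\cdot\nabla\log\rho_F\,dy=-mL.\tag{3.2}
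$$

*Step 2:* By (3.1),
$$
u(y)=\frac1\omega\int_{\rho_F(y)}^\infty\alpha(F\cap B(y,t))\,t^{-p-1}\,dt\le \frac{C\rho_F(y)^{s-p}}{\omega(p-s)}.
$$
Hence $a<u<b$ on $D_r$, where $b=C'r^{s-p}$ and $a,C'>0$ do not depend on $r$.

Let $\widetilde\alpha$ be the convolution of $\alpha|_F$ with a smooth radial probability density supported in $B(0,r/2)$. Its potential $\widetilde u$ is smooth and vanishes at infinity. It equals $u$ on $D_r$ by the mean value property. Apply Lemma A.2 to $\widetilde\alpha$ and $\psi=\min\{\log(b/a),\log^+(\widetilde u/a)\}$. We have $\nabla\widetilde u\cdot\nabla\psi\ge0$ almost everywhere, and $\nabla\psi=\nabla u/u$ on $D_r$. Therefore
$$
\int_{D_r}\frac{|\nabla u|^2}u\,dy\le m\log(b/a)=m(p-s)L+O(1).\tag{3.3}
$$

*Step 3:* Set $\mathcal E:=u\,|\nabla\log(u\rho_F^\kappa)|^2$. Since $|\nabla\rho_F|=1$ almost everywhere outside $F$,
$$
\mathcal E=\frac{|\nabla u|^2}u+2\kappa\,\nabla u\cdot\nabla\log\rho_F+\kappa^2\frac u{\rho_F^2}.
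$$
From (3.2) and (3.3) we obtain
$$
\int_{D_r}\mathcal E\,dy\le m(p-s-2\kappa)L+\kappa^2J(r)+O(1).\tag{3.4}
$$

*Step 4:* We claim that
$$
\int_{D_r}\mathcal E\,dy\ge\eta(\kappa)J(2r)-O(1).\tag{3.5}
$$
For $\kappa\in\mathbb N$, take $\eta(\kappa)=0$. Otherwise let $\eta_0$ be the constant of Lemma A.3. If $2r<\rho_F(z)<r_0/2$, then $B_z:=B(z,\rho_F(z)/2)$ lies in $D_r$, and
$$
\eta_0\,\frac{u(z)}{\rho_F(z)^2}\le\frac1{|B_z|}\int_{B_z}\mathcal E\,dy.
$$
If $y\in B_z$, then $\frac23\rho_F(y)\le\rho_F(z)\le2\rho_F(y)$. Hence $z\in B(y,\rho_F(y))$ and $|B_z|\ge|B(y,\rho_F(y)/3)|$. Integrating over $z$ and using Fubini's theorem gives
$$
\eta_0\bigl(J(2r)-O(1)\bigr)\le3^d\int_{D_r}\mathcal E\,dy.
$$
This proves (3.5) with $\eta(\kappa)=\min\{3^{-d}\eta_0,\kappa^2\}$.

Now combine (3.4) and (3.5), divide by $\log(1/r)$ and take upper limits. The result is $\eta(\kappa)j\le m(p-s-2\kappa)+\kappa^2j$. $\square$

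*Proof of Theorem 3.1.* For parts 1 and 2, we may assume that $\dim\alpha>0$. We may also assume that $\Lambda(\alpha)<1$, since the constant $c(s,d)$ found below is at most $1-s/p$.

*Step 1:* Fix $0<s<\dim\alpha$ and $0<\theta<1-\Lambda(\alpha)$. For every sufficiently small $r_0$, we have $\mathbb E_yQ^{-2}\ge\theta$ whenever $0<\rho(y)<r_0$. By Lemma A.1, there is a compact $F\subset\mathscr M$ of diameter at most $r_0$ that satisfies $m=\alpha(F)>0$ and (3.1). We show that
$$
\theta f(2r_0)\,j\le m/p.\tag{3.6}
$$

Let $y\in D_r\setminus\mathscr M$. Then $\rho(y)\le\rho_F(y)<r_0$, and
$$
Q^{-2}\le\frac{\rho_F(y)^2}{\max\{|x-y|,\rho_F(y)\}^2}.
$$
We insert this into $\theta\int\varphi(|x-y|)\,\alpha(dx)\le\int Q^{-2}\varphi(|x-y|)\,\alpha(dx)$. On the left we keep only $F$, where $f(|x-y|)\ge f(2r_0)$. On the right we use $f\le1$. This yields
$$
\theta f(2r_0)\frac{u(y)}{\rho_F(y)^2}\le\frac1{p\omega}\int\frac{\alpha(dx)}{|x-y|^{p}\max\{|x-y|,\rho_F(y)\}^2}.
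$$
Since $|x-y|+\rho_F(y)\ge\rho_F(x)$, the maximum is at least $a(x):=\max\{r,\rho_F(x)/2\}$. Moreover, $|x-y|\le R_0:=\operatorname{diam}\mathscr M+r_0$. Integrating over $y\in D_r$ in polar coordinates around $x$, we get
$$
\theta f(2r_0)J(r)\le\frac1p\int\Bigl(\frac12+\log\frac{R_0}{a(x)}\Bigr)\alpha(dx).
$$
After division by $\log(1/r)$, the integrand is uniformly bounded for small $r$ and converges to $\mathbf 1_F(x)$. Dominated convergence proves (3.6).

*Step 2:* By (3.6) and Lemma 3.4, for every $\kappa>0$,
$$
p\,\theta f(2r_0)\,(2\kappa-p+s)\le\kappa^2-\eta(\kappa).
$$
Let $r_0\downarrow0$, then $s\uparrow\dim\alpha$ and $\theta\uparrow1-\Lambda(\alpha)$. With $\kappa_0:=p-\dim\alpha$, we obtain
$$
p\,(1-\Lambda(\alpha))\,(2\kappa-\kappa_0)\le\kappa^2-\eta(\kappa)\qquad\text{for all }\kappa>0.
$$
The choice $\kappa=p(1-\Lambda(\alpha))$ gives $p(1-\Lambda(\alpha))\le\kappa_0$, which is part 1. If $\dim\alpha$ is not an integer, the choice $\kappa=\kappa_0$ gives part 2 with $c=\eta(\kappa_0)/(p\kappa_0)$.

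*Step 3:* We turn to part 3. For $s=p$, every prior has $\Lambda(\alpha)=1$ by Theorem 3.5, whose proof is independent of this section. So let $s<p$.

We use standard properties of compact $C^1$ manifolds. If $x_n\to x$ in $\mathscr M$ and $r_n\downarrow0$, then $(\mathscr M-x_n)/r_n$ converges to the tangent space $T=T_x\mathscr M$ locally in Hausdorff distance, and the volume measures converge vaguely. Uniformly in $n$ and $t\ge1$, the ball $B(0,t)$ contains $s$-dimensional volume $O(t^s)$ of the rescaled manifold and Lebesgue measure $O(t^s)$ of its $2$-neighbourhood. Since $s<p$, the tails of the integrals below are uniformly small.

Suppose that $\alpha$ has a positive continuous density. Let $r_n=\rho(y_n)\to0$ and let $x_n$ be nearest to $y_n$. Along a subsequence, $x_n\to x$ and $(y_n-x_n)/r_n$ converges to a unit normal to $T$. By (2.1), $(Y_\zeta-x_n)/r_n$ converges in law to a vector $Z\in T$ with density proportional to $(1+|z|^2)^{-p/2}$. Thus $1-Q^{-2}$ converges in law to $|Z|^2/(1+|Z|^2)$, which has the $\mathrm{Beta}(\frac s2,\frac{p-s}2)$ distribution. Its mean is $s/p$, so $\Lambda(\alpha)=s/p$.

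*Step 4:* Now let $\alpha$ be any prior on the manifold. For $k\in\{0,2\}$ and $x\in\mathscr M$, set
$$
A_k(x,r):=r^{-2}\int_{\{r<\rho<2r\}}\varphi(|x-y|)\Bigl(\frac{\rho(y)}{|x-y|}\Bigr)^k dy.
$$
Substitute $y=x+rw$. By the properties listed in Step 3, as $r\downarrow0$ and uniformly in $x$,
$$
A_k(x,r)\longrightarrow\int_{\{w\in\mathbb R^{d-s}:\,1<|w|<2\}}|w|^{s-p}\,dw\int_{\mathbb R^s}(1+|z|^2)^{-(p+k)/2}\,dz.
$$
The ratio of the two limits is $\mathbb E(1+|Z|^2)^{-1}=1-s/p$. If $\theta<1-\Lambda(\alpha)$, then $\mathbb E_yQ^{-2}\ge\theta$ on $\{r<\rho<2r\}$ for small $r$. Clearing the denominator in (2.1) and integrating over this shell gives $\int A_2\,d\alpha\ge\theta\int A_0\,d\alpha$. Hence $\theta\le1-s/p$. $\square$

*Proof of Corollary 3.3.* Part 1 is Markov's inequality for $Q^{-2}$. In part 2,
$$
\mathbb E_y(1-Q^{-2})\le2\,\mathbb E_y\log Q\le2\int_0^\infty\min\{1,K\mathrm e^{-\gamma v}\}\,dv=\frac{2(1+\log K)}\gamma,
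$$
and Theorem 3.1 applies.

For part 3, regard $\mathscr M$ as a subset of $\mathbb R^{d+k}$, where it is again polar. Let $\mathbb P'_{y'}$ be given by (2.1), with the same $f$ and with $p+k$ in place of $p$. Since $\mathscr M$ lies in a hyperplane of $\mathbb R^d$, each $y'\in\mathbb R^{d+k}$ has a counterpart $y\in\mathbb R^d$ with $|x-y|=|x-y'|$ for all $x\in\mathscr M$. The density of $\mathbb P'_{y'}$ with respect to $\mathbb P_y$ is then $Q^{-k}/\mathbb E_yQ^{-k}$. By Jensen's inequality,
$$
\mathbb E_yQ^{-k}=\bigl(\mathbb E'_{y'}Q^{k}\bigr)^{-1}\le\bigl(\mathbb E'_{y'}Q^{-2}\bigr)^{k/2}.
$$
Theorem 3.1 in dimension $d+k$ and Markov's inequality yield
$$
\liminf\mathbb P_y(Q\le1+\delta)\le\Bigl[(1+\delta)^2\Bigl(1-\frac s{p+k}\Bigr)\Bigr]^{k/2}\le\exp\Bigl(\frac k2\Bigl(2\delta-\frac s{p+k}\Bigr)\Bigr).
$$
Take $\delta=(1-\varepsilon)s/(2p)$ and $k=\lceil\varepsilon p/2\rceil$, and put $\xi=k/p$. Since $1/(1+\xi)\ge1-\xi$, the exponent is at most
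$$
\frac s2\,\xi(\xi-\varepsilon)=\frac s2\Bigl(\xi-\frac\varepsilon2\Bigr)^2-\frac{\varepsilon^2s}8\le\frac12-\frac{\varepsilon^2s}8.\qquad\square
$$

### 3.2 The exact tail exponent

Let $\gamma(\alpha)$ be the supremum of all $\gamma\ge0$ such that, for some $K$,
$$
\mathbb P_y(Q>t)\le Kt^{-\gamma}\qquad\text{for all }y\notin\mathscr M,\ t\ge1.
$$

**Theorem 3.5 (Power tails or complete failure).** *Let $\mathscr M$ have at least two points.*

1. *If $\dim_A\alpha\ge d-2$, then $\Lambda(\alpha)=1$. That is, there are observations $y_n$ approaching $\mathscr M$ such that $\mathbb P_{y_n}(Q\le t)\to0$ for every $t$.*
2. *If $\dim_A\alpha<d-2$, then $\Lambda(\alpha)<1$ and $\gamma(\alpha)=d-2-\dim_A\alpha$.*

*Consequently, $\mathscr M$ carries a prior with $\Lambda(\alpha)<1$ if and only if $\dim_A\mathscr M<d-2$. In that case, $\sup_\alpha\gamma(\alpha)=d-2-\dim_A\mathscr M$.*

**Example 3.6 (Polar sets on which every prior fails).** Compact Lipschitz submanifolds of codimension two are polar and have Assouad dimension $d-2$. Much smaller sets also fail. Let
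$$
G_n=2^{-n}\{1/n,2/n,\dots,1\}^d,\qquad \mathscr M=\{0\}\cup\bigcup_{n\ge1}G_n.
$$
This set is compact and countable. It has Assouad dimension $d$, because $G_n$ consists of $n^d$ points with spacing $2^{-n}/n$ in a cube of side $2^{-n}$. Visiting the grids one after another gives a curve through $\mathscr M$ of length at most $\sum_n2^{-n}(n^{d-1}+\sqrt d)<\infty$. This curve is a polar Lipschitz image of $[0,1]$ of Assouad dimension $d$. On each of these sets, every prior has $\Lambda(\alpha)=1$.

*Proof of Theorem 3.5.* Let $R_0=\operatorname{diam}\mathscr M$. It suffices to verify (2.3) for $R\le R_0$. The constants below depend on $\alpha$, $\sigma$ and $d$, but not on points or radii. In Steps 1 and 2, we assume $\Lambda(\alpha)<1$ and deduce $\dim_A\alpha<p$, which proves part 1.

*Step 1:* The function $y\mapsto\mathbb E_yQ^{-2}$ is continuous and positive outside $\mathscr M$. Since $\Lambda(\alpha)<1$, it is at least some $\theta>0$ on $\{0<\rho\le R_0\}$. With $T=\sqrt{2/\theta}$, we have $\mathbb P_y(Q\le T)\ge\theta/2$ on this set. Here $f(2R_0)\le f(|x-y|)\le1$ for $x\in\mathscr M$, so
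$$
v(y):=\int|x-y|^{-p}\,\alpha(dx)\le C_0\int_{B(y,T\rho(y))}|x-y|^{-p}\,\alpha(dx).\tag{3.7}
$$

Fix $x_0\in\mathscr M$ and $r\le R_0$, and let $\varepsilon r$ be the maximum of $\rho$ on $B(x_0,r)$. If $T\varepsilon\le1$, integrating (3.7) over $B(x_0,r)$ gives
$$
\alpha(B(x_0,2r))\,(3r)^{-p}\,\frac{\omega r^d}d\le C_0\,\alpha(B(x_0,2r))\,\frac{\omega(T\varepsilon r)^2}2.
$$
So in either case $\varepsilon\ge c$ for a constant $c>0$. Hence there is a point $y=y(x_0,r)\in B(x_0,r)$ with $cr\le\rho(y)\le r$. Writing $m(t)=\alpha(B(x_0,t))$, we obtain from (3.7)
$$
v(y)\le C_1r^{-p}\,m((T+1)r).\tag{3.8}
$$

*Step 2:* Define
$$
H(r):=\int\max\{r,|x-x_0|\}^{-p}\,\alpha(dx)=p\int_r^\infty m(t)\,t^{-p-1}\,dt.
$$
For $y=y(x_0,r)$ we have $|x-y|\le2\max\{r,|x-x_0|\}$, so $H(r)\le2^pv(y)$. Using (3.8) at the radius $r/(T+1)$, we find $C_2\ge1$ with
$$
H(r)\le H\bigl(r/(T+1)\bigr)\le C_2r^{-p}m(r),\qquad r\le R_0.
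$$
Since $-rH'(r)=pr^{-p}m(r)$ almost everywhere, $r^{\beta}H(r)$ is non-increasing on $(0,R_0]$ for $\beta=p/C_2$. For $r\le R\le R_0$, it follows that
$$
R^{-p}m(R)\le H(R)\le(r/R)^\beta H(r)\le C_2(r/R)^\beta r^{-p}m(r).
$$
Thus $\alpha$ is $(C_2,p-\beta)$-homogeneous, and $\dim_A\alpha<p$.

*Step 3:* Suppose that $\dim_A\alpha<p$. Lemma 2.1 gives $\gamma(\alpha)\ge p-\dim_A\alpha$. Together with Jensen's inequality, it also gives $\Lambda(\alpha)<1$, so Step 1 applies.

Let $0<\gamma<\gamma(\alpha)$, so that $\sup_y\mathbb E_yQ^\gamma<\infty$. For $y=y(x_0,r)$, the bound (3.8) and homogeneity yield
$$
\int|x-y|^{\gamma-p}\,\alpha(dx)\le C_3\,\rho(y)^\gamma v(y)\le C_4\,r^{\gamma-p}m(r).
$$
If $\gamma>p$, the right-hand side tends to zero with $r$. The left-hand side does not, because $\alpha$ is not a point mass. Hence $\gamma\le p$, and the left-hand side is at least $(2R)^{\gamma-p}m(R)$ for all $R\ge r$. This shows that $\dim_A\alpha\le p-\gamma$, which completes part 2. The final assertions follow from (2.4). $\square$

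### 3.3 Lipschitz graphs in high dimensions

Fix an integer $s\ge1$ and $\lambda>0$. Let $\mathscr G_d$ be the class of graphs
$$
\mathscr M=\{(z,\Gamma(z)):z\in[0,1]^s\}
$$
of $\lambda$-Lipschitz maps $\Gamma\colon[0,1]^s\to\mathbb R^{d-s}$.

We now allow other noise laws as well. Call $\varphi$ *admissible* if it is non-increasing on $(0,\infty)$ and $\varphi(|\cdot|)$ is a probability density on $\mathbb R^d$. This covers isotropic Gaussian, Student and Laplace noise at any scale. For such $\varphi$, the quotient in (2.1) defines a posterior for all $y\notin\mathscr M$ near $\mathscr M$. We still write $Y_\zeta$ for a draw from it, and $\Lambda_\varphi(\alpha)$ for the loss (1.2).

**Theorem 3.7 (Minimax accuracy over all priors and admissible noises).**

1. *Let $d\ge s+4$ and $\mathscr M\in\mathscr G_d$, and let $\alpha$ be the image of Lebesgue measure under $z\mapsto(z,\Gamma(z))$. For Laplace noise and all $y\notin\mathscr M$,*
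$$
\mathbb E_y\,Q^{d-3-s}\le C(s,\lambda)\,d^s.
$$
2. *Let $0<\varepsilon<1$. For all sufficiently large $d$, there is one $\mathscr M\in\mathscr G_d$ with the following property. For every prior on $\mathscr M$ and every admissible $\varphi$, there are observations $y$ arbitrarily close to $\mathscr M$, each with a unique projection, such that*
$$
\mathbb P_y\Bigl(Q\le1+(1-\varepsilon)\frac{s\log d}d\Bigr)\le d^{-\varepsilon s/4}.
$$

*In particular, as $d\to\infty$,*
$$
\sup_{\mathscr M\in\mathscr G_d}\inf_{\alpha,\varphi}\Lambda_\varphi(\alpha)\ \sim\ \sup_{\mathscr M\in\mathscr G_d}\inf_\alpha\Lambda(\alpha)\ \sim\ \frac{2s\log d}d.
$$

**Remark 3.8.** By Theorem 3.1, the optimal loss on a compact $C^1$ manifold without boundary is exactly $s/(d-2)$. Passing to Lipschitz graphs thus costs a factor of $2\log d$, however small $\lambda$ is. In the construction below, a spherical dent makes a whole patch of $\mathscr M$ almost equidistant from the observation. Many small spikes on that patch then compete for prior mass.

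*Proof of Theorem 3.7.* *Step 1:* In part 1, for $x\in\mathscr M$,
$$
\min\Bigl\{1,\frac r{\sqrt{s(1+\lambda^2)}}\Bigr\}^s\le\alpha(B(x,r))\le\min\{1,2r\}^s.
$$
So $\alpha$ is $(C,s)$-homogeneous with $C=C(s,\lambda)$. Lemma 2.1 with $\gamma=p-s-1$ proves the claim.

*Step 2:* For part 2, terms $o(1)$ refer to $d\to\infty$ and depend only on $s,\lambda,\varepsilon$. Choose $a,b>0$ with $a^2+b^2=1$ and $a/b=\lambda/2$. On $\mathbb R^s$, define
$$
g(z)=b-\sqrt{1-|z|^2}\quad\text{for }|z|\le a,\qquad g(z)=0\quad\text{otherwise}.
$$
Set $h=(2-\varepsilon)s\log d/d$. The ball $B(0,a)$ contains $N=\lfloor c(s,\lambda)h^{-s}\rfloor=d^{s+o(1)}$ disjoint balls $B_i=B(z_i,2h/\lambda)$.

For large $d$, there are unit vectors $v_1,\dots,v_N\in\mathbb R^{d-s-1}$ with $|v_i\cdot v_l|\le d^{-1/3}$ for $i\ne l$. Indeed, by Hoeffding's inequality, independent normalised sign vectors fail to do this with probability at most $N^2\exp(-(d-s-1)d^{-2/3}/2)<1$. Define
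$$
\psi_i(z)=\Bigl(h-\frac\lambda2|z-z_i|\Bigr)^+,\qquad\Gamma_0=\Bigl(g,\ \sum_{i=1}^N\psi_iv_i\Bigr).
$$

Gluing Lipschitz maps that are supported on disjoint balls and vanish on their boundaries preserves the Lipschitz constant. Hence both components of $\Gamma_0$ are $\lambda/2$-Lipschitz, and $\Gamma_0$ is $\lambda$-Lipschitz and vanishes outside $B(0,a)$.

Let $a_k=1/(20k^2)$ for $k\ge1$. Since $4\sum_ka_k<1$, there are disjoint balls $B(w_k,2a_k)$ in $[0,1]^s$. Put $\Gamma(z)=a_k\Gamma_0((z-w_k)/a_k)$ on the $k$-th ball and $\Gamma=0$ elsewhere. The graph $\mathscr M$ of $\Gamma$ belongs to $\mathscr G_d$. Let $S_{k,i}$ be its part above $w_k+a_kB_i$.

*Step 3:* Consider the observation $y_{k,i}=(w_k,a_kb,a_kv_i)$. In coordinates centred at $(w_k,0,0)$ and scaled by $a_k^{-1}$, it equals $(0,b,v_i)$. For $|z|\le a$ we have $|z|^2+(g(z)-b)^2=1$. The squared distance to the point of $\mathscr M$ above $z$ is therefore
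$$
2-2\psi_l(z)\,v_i\cdot v_l+\psi_l(z)^2\qquad\text{if }z\in B_l.
$$
At all other points it is at least $2$. This is clear for $|z|\le a$ and for $|z|\ge2$. For $a<|z|<2$, it equals $|z|^2+b^2+1>2$.

For large $d$, the unique nearest point is thus the tip above $z_i$, and $\rho(y_{k,i})=a_k\rho_0$ with $\rho_0^2=2-2h+h^2$. Outside $S_{k,i}$, the scaled squared distance is at least $2-2hd^{-1/3}$. On $S_{k,l}$ with $l\ne i$, it is at most $2+2hd^{-1/3}+h^2$. Hence, for large $d$ and some $\tau=(1+o(1))h/2$,
$$
Q>1+(1-\varepsilon)\frac{s\log d}d\quad\text{on }\mathscr M\setminus S_{k,i},\qquad Q\le\mathrm e^\tau\quad\text{on }\bigcup_{l\ne i}S_{k,l}.\tag{3.9}
$$

*Step 4:* Let $\varphi$ be admissible and $\tau'=\tau+1/d$. Then $\varphi$ is positive near $0$, and there are arbitrarily small $t$ with
$$
\varphi(t)\le\mathrm e^{d\tau'}\varphi(\mathrm e^{\tau'}t).
$$
Otherwise, $t^d\varphi(t)$ would increase along a geometric sequence tending to zero. This is impossible, since $t^d\varphi(t)\le\frac d\omega\int_{B(0,t)}\varphi(|x|)\,dx\to0$.

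As $a_{k+1}/a_k\to1$, every sufficiently small such $t$ admits an index $k$ with $t\le a_k\rho_0\le\mathrm e^{1/d}t$. By monotonicity, infinitely many $k$ satisfy
$$
\varphi(a_k\rho_0)\le\mathrm e^{d\tau'}\varphi(\mathrm e^\tau a_k\rho_0).\tag{3.10}
$$
Given a prior and such a $k$, choose $i$ to minimise $\alpha(S_{k,i})$. For $y=y_{k,i}$, (3.9) and (3.10) give
$$
\mathbb P_y(Y_\zeta\in S_{k,i})\le\frac{\alpha(S_{k,i})\,\varphi(a_k\rho_0)}{\sum_{l\ne i}\alpha(S_{k,l})\,\varphi(\mathrm e^\tau a_k\rho_0)}\le\frac{\mathrm e^{d\tau'}}{N-1}=d^{-\varepsilon s/2+o(1)}.
$$
Together with the first inequality in (3.9), this proves part 2.

*Step 5:* By part 1 and Jensen's inequality,
$$
\Lambda(\alpha)\le2\sup_y\mathbb E_y\log Q\le\frac{2\log(Cd^s)}{d-3-s}.
$$
On the graph from part 2, $\Lambda_\varphi(\alpha)\ge(1-o(1))\,2(1-\varepsilon)s\log d/d$, uniformly in $\alpha$ and $\varphi$. Since $\varepsilon$ is arbitrary, the last assertion follows. $\square$

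## A Technical tools

**Lemma A.1.** *If $0<s<\dim\alpha$, then there are compact sets $F\subset\mathscr M$ of arbitrarily small diameter with $\alpha(F)>0$ that satisfy (3.1).*

*Proof.* By [6, Proposition 10.3], $\dim\alpha$ is the $\alpha$-essential supremum of $\liminf_{t\downarrow0}\log\alpha(B(x,t))/\log t$. So for some $n$, the set of $x$ with $\alpha(B(x,t))\le t^s$ for all $t\le1/n$ has positive measure. Let $F$ be a compact subset with positive measure and small diameter. A ball of radius $t$ that meets $F$ lies in a ball of radius $2t$ centred in $F$. This gives (3.1) for $t\le1/(2n)$, and for larger $t$ it is trivial. $\square$

**Lemma A.2.** *Let $\mu$ be a finite measure with compact support and $U(y)=\frac1{p\omega}\int|x-y|^{-p}\mu(dx)$. For every Lipschitz function $\psi$ with compact support,*
$$
\int\nabla U\cdot\nabla\psi\,dy=\int\psi\,d\mu.
$$

*Proof.* Integration along rays gives
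$$
\psi(x)=\frac1\omega\int\frac{(x-y)\cdot\nabla\psi(y)}{|x-y|^d}\,dy
$$
for every $x$. Moreover, $\nabla U(y)=\frac1\omega\int(x-y)|x-y|^{-d}\mu(dx)$ almost everywhere. The claim follows from Fubini's theorem. $\square$

**Lemma A.3.** *Let $\kappa>0$ be a non-integer. There is $\eta_0=\eta_0(\kappa,d)>0$ with the following property. Let $F\ne\emptyset$ be closed, $z\notin F$ and $B=B(z,\rho_F(z)/2)$, and let $u$ be positive and harmonic outside $F$. Then*
$$
\frac1{|B|}\int_Bu\,|\nabla\log(u\rho_F^\kappa)|^2\,dy\ge\eta_0\,\frac{u(z)}{\rho_F(z)^2}.
$$

*Proof.* By translation and scaling, we may assume $z=0$ and $\rho_F(0)=u(0)=1$. Suppose that the integral tends to zero along a sequence of such pairs $(u_n,\rho_n)$.

*Step 1:* By Harnack's inequality and the Arzelà–Ascoli theorem, we may assume that $u_n\to u$ in $C^1(B)$ and $\rho_n\to\varrho$ uniformly on $B$. Here $u$ is positive and harmonic, and $\varrho\ge1/2$. Then $\nabla\log(u_n\rho_n^\kappa)\to0$ in $L^2(B)$. Hence $u\varrho^\kappa\equiv1$, and $\varrho=u^{-1/\kappa}$ is smooth. Furthermore,
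$$
\nabla\rho_n=\frac{\rho_n}\kappa\bigl(\nabla\log(u_n\rho_n^\kappa)-\nabla\log u_n\bigr)\longrightarrow\nabla\varrho\qquad\text{in }L^2(B).
$$
Since $|\nabla\rho_n|=1$ almost everywhere, we get $|\nabla\varrho|\equiv1$. The equation $\Delta\varrho^{-\kappa}=0$ now reads $\Delta\varrho=(\kappa+1)/\varrho$.

*Step 2:* Let $H$ be the Hessian of $\varrho$. Differentiating $|\nabla\varrho|^2=1$ gives $H\nabla\varrho=0$. So the gradient line through $0$ is straight, and $\varrho=1+t$ along it. Differentiating again gives $H'(t)=-H(t)^2$ on this line, whence $H(t)=H(0)(I+tH(0))^{-1}$. If $k_1,\dots,k_d$ are the eigenvalues of $H(0)$, taking traces yields
$$
\sum_{i=1}^d\frac{k_i}{1+tk_i}=\frac{\kappa+1}{1+t}
$$
for small $t$, and hence as an identity of rational functions. Comparing residues at $t=-1$ shows that $\kappa+1=\#\{i:k_i=1\}$. This contradicts $\kappa\notin\mathbb N$. $\square$
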